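# No weaker modulus can replace the Lipschitz-like condition in a self-adaptive subgradient extragradient algorithm for bilevel equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jolaoso, Aremu and Oyewole proved strong convergence of a self-adaptive inertial subgradient extragradient algorithm for bilevel equilibrium problems whose lower level satisfies a Lipschitz-like condition. The line search method that it replaces needs no such condition. We show that the self-adaptive algorithm does need it. For every concave modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\downarrow0$, we construct a planar problem on which the algorithm does not converge. Its lower level is a strongly monotone variational inequality whose operator differs from the identity by an arbitrarily small map with modulus $\omega$. One problem serves any countable family of parameter choices with $\sup_n\alpha_{n+1}/\alpha_n<\infty$ and a continuous inertial rule. For each choice, convergence fails on a dense $G_\delta$ set of initial data. We also show that, for nonincreasing weights $\alpha_n$, two scalar tests restore strong convergence in Hilbert space for every modulus, without a line search.

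*Key words and phrases.* Bilevel equilibrium problem, subgradient extragradient method, self-adaptive stepsize, modulus of continuity, counterexample.

*Mathematics Subject Classification:* 65K15, 47J25, 47H05, 90C33.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f,g:H\times H\to\mathbb R$ vanish on the diagonal. Write
$$Sol(g,C)=\{p\in C: g(p,y)\ge0\ \ \forall y\in C\}.$$
The Bilevel Equilibrium Problem (BEP) with upper level $f$ and lower level $g$ is to
$$\text{find } x^*\in Sol(g,C)\text{ such that } f(x^*,y)\ge 0\quad\forall y\in Sol(g,C).\tag{1.1}$$
This paper asks how much regularity of $g$ a self-adaptive method for (1.1) needs.

**Definition 1.1.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is *non-Lipschitz* if $\omega(t)/t\to\infty$ as $t\downarrow0$. The bifunction $g$ satisfies *condition* $(L_\omega)$ if, for some $L>0$ and all $x,y,z\in H$,
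$$g(x,z)-g(x,y)-g(y,z)\le L\,d\,(d+\omega(d)),\qquad d=(\|x-y\|^2+\|y-z\|^2)^{1/2}.$$

A modulus is either non-Lipschitz or bounded by a multiple of $t$. In the second case, $(L_\omega)$ is the Lipschitz-like condition of Mastroeni [7].

Yuying, Dinh, Kim and Plubtieng [15] gave two strongly convergent methods for (1.1). The first uses the Lipschitz-like constants of $g$. The second uses a line search and does not assume the Lipschitz-like condition. To avoid both the constants and the line search, Jolaoso, Aremu and Oyewole [4] proposed the following algorithm. Its half-space goes back to Censor, Gibali and Reich [2] (see also [3]), and its stepsize rule is of the kind used by Yang and Liu [14].

**Algorithm 1.2** ([4, Algorithm 3.2]). Let $\partial_2f(x,x)=\{Bx\}$, where $B$ is $\beta$-strongly monotone and $k$-Lipschitz.

**Initialization:** Take $x_0,x_1\in H$, $\lambda_1>0$, $\sigma,\theta\in(0,1)$, $0<\mu<2\beta/k^2$ and $\{\alpha_n\},\{\delta_n\},\{\varepsilon_n\}\subset(0,1)$ with
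$$\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad\delta_n\le1-\alpha_n,\quad\delta_n\to\delta<1,\quad\varepsilon_n=o(\alpha_n).\tag{1.2}$$

**Step 1:** Put $w_n=x_n+\theta_n(x_n-x_{n-1})$, where
$$0\le\theta_n\le\bar\theta_n=\min\Big\{\theta,\frac{\varepsilon_n}{\max\{\|x_n-x_{n-1}\|^2,\|x_n-x_{n-1}\|\}}\Big\}\qquad(\varepsilon_n/0=\infty).$$

**Step 2:** Compute
$$y_n=\operatorname*{argmin}_{y\in C}\{\lambda_ng(w_n,y)+\tfrac12\|w_n-y\|^2\},\qquad z_n=\operatorname*{argmin}_{y\in T_n}\{\lambda_ng(y_n,y)+\tfrac12\|w_n-y\|^2\}.$$
Here $T_n=\{x:\langle w_n-\lambda_n\xi_n-y_n,x-y_n\rangle\le0\}$, and $\xi_n\in\partial_2g(w_n,y_n)$ satisfies $w_n-\lambda_n\xi_n-y_n\in N_C(y_n)$. Put
$$D_n=g(w_n,z_n)-g(w_n,y_n)-g(y_n,z_n),\qquad d_n^2=\|w_n-y_n\|^2+\|z_n-y_n\|^2.$$

**Step 3:** Put $x_{n+1}=\delta_nw_n+(1-\delta_n)z_n-\alpha_n\mu Bz_n$ and
$$\lambda_{n+1}=\begin{cases}\min\{\lambda_n,\ \sigma d_n^2/(2D_n)\},&D_n>0,\\ \lambda_n,&\text{otherwise.}\end{cases}\tag{1.3}$$

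This is the form analysed in the proofs of [4, Lemmas 3.4 and 3.5]. We have corrected three misprints in the displayed algorithm of [4]: $x_n$ for $w_n$ in $T_n$, $y_n$ for $y$ in the second quadratic term, and the sign of $g(w_n,y_n)$ in $D_n$.

By [4, Theorem 3.8], the algorithm converges strongly when $g$ is pseudomonotone and Lipschitz-like and satisfies standard convexity and continuity conditions. One might expect it to tolerate a slightly weaker modulus. The upper level step typically keeps the iterates at distance at least of order $\alpha_n$ from the solution. At that scale, the modulus $t\log(1/t)$ gives a Lipschitz constant of order $\log(1/\alpha_n)$, which suggests that $\lambda_n$ stays far above $\alpha_n$.

Related work does not decide the matter. Böhm [1] notes that nonincreasing adaptive steps perform poorly after a visit to a region of high curvature. The adaptive methods of Shen and Kılınç-Karzan [11] and of Ou, Themelis and Latafat [10] concern single-level problems with globally or locally Lipschitz operators. Sun, Zhang and Zhao [12] treat non-Lipschitz operators with a restarted anchored method. The closest negative result we know is [16], where viscosity iterations converge to a non-solution when *prescribed* stepsizes vanish too quickly. We know of no earlier example in which rule (1.3) itself produces such stepsizes for an almost Lipschitz operator.

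We show that the expectation above is false for every non-Lipschitz modulus.

- **Failure (Theorem 3.6).** Suppose that $\sup\alpha_{n+1}/\alpha_n<\infty$ and that $\theta_n$ depends continuously on $x_n-x_{n-1}$. There is a planar problem, strongly monotone at both levels and satisfying $(L_\omega)$, on which Algorithm 1.2 fails for a dense $G_\delta$ set of initial data. The stepsizes fall infinitely often below any positive sequence prescribed in advance. The iterates tend to a non-solution along a set of indices of upper density one.
- **Repair (Theorem 3.9).** For nonincreasing weights, a small modification converges strongly under $(L_\omega)$ for every modulus. It solves the same two subproblems per iteration and does not use $\omega$.

The construction hides an instability along the path of the iterates. The instability lets us throw one iterate off the path and send the next one as close to the solution as we wish. There, rule (1.3) measures an arbitrarily large curvature, and the stepsize never recovers.

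Section 2 collects the tools, Section 3 proves the two theorems, and Section 4 gives examples.

## 2. Preliminaries

We write $I$ for the identity map and $t_+=\max\{t,0\}$. We identify $\mathbb R^2$ with $\mathbb C$, with $\langle x,y\rangle=\operatorname{Re}(x\bar y)$. For $P:\mathbb C\to\mathbb C$, put
$$[P]_\omega=\sup_{x\ne y}\frac{|P(x)-P(y)|}{\omega(|x-y|)}.$$
By concavity, $t/\omega(t)$ is nondecreasing.

**Lemma 2.1** ([13]). *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-a_n)s_n+a_nb_n$, where $a_n\in[0,1]$, $\sum a_n=\infty$ and $\limsup b_n\le0$. Then $s_n\to0$.*

The next lemma is Minty's [8] way of applying Kirszbraun's theorem [6].

**Lemma 2.2.** *Let $S\subset\mathbb C$, $L>0$, and let $Q:S\to\mathbb C$ satisfy $L\langle Qx-Qy,x-y\rangle\ge|Qx-Qy|^2$ on $S$. Then $Q$ has a monotone $L$-Lipschitz extension to $\mathbb C$.*

*Proof.* The map $I-(2/L)Q$ is nonexpansive. By Kirszbraun's theorem it has a nonexpansive extension $U$. Take $(L/2)(I-U)$. □

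The following estimate is standard; compare [4, Lemma 3.5].

**Lemma 2.3.** *If $g$ is convex and continuous in its second variable, Step 2 gives*
$$\|z_n-x\|^2\le\|w_n-x\|^2-d_n^2+2\lambda_nD_n+2\lambda_ng(y_n,x)\qquad\forall x\in C.\tag{2.1}$$

*Proof.* Since $C\subset T_n$, the optimality of $z_n$ gives
$$\lambda_n(g(y_n,x)-g(y_n,z_n))\ge\langle w_n-z_n,x-z_n\rangle.$$
Since $z_n\in T_n$, the subgradient inequality gives
$$\lambda_n(g(w_n,z_n)-g(w_n,y_n))\ge\langle w_n-y_n,z_n-y_n\rangle.$$
Add the two inequalities and expand the inner products. □

The assumption that $\omega$ is non-Lipschitz enters only through the next lemma.

**Lemma 2.4.** *Let $\omega$ be non-Lipschitz, $L\ge1$, $\zeta\in(0,1)$ and $r>0$. There are $\rho\in(0,r)$ and functions $\chi_\varrho:\mathbb C\to[0,1]$, $0\le\varrho<\rho$, with the following properties.*

(i) *$\chi_0(x)=1$ for $|x|\le\rho$, and $\chi_0(x)=0$ for $|x|\ge r$. If $\varrho>0$, then $\chi_\varrho$ vanishes near $0$ and equals $\chi_0$ for $|x|\ge\varrho$.*

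(ii) *$|\chi_\varrho(x)-\chi_\varrho(y)|\le(\zeta/L)\,\big|\log(|x|/|y|)\big|$ for $x,y\neq0$.*

(iii) *If $A$ is $L$-Lipschitz, $A(0)=0$ and $A+2\zeta I$ is monotone, then $\chi_\varrho A$ is Lipschitz, $\chi_\varrho A+3\zeta I$ is monotone, and $[\chi_\varrho A]_\omega\le\zeta$.*

We call these the *cutoffs for* $(L,\zeta,r)$, and $\rho$ their *plateau radius*.

*Proof.* Choose $r'\in(0,r)$ with $2(L+1)r'\le\zeta\omega(2r')$. Put $\rho=r'e^{-L/\zeta}$ and
$$\chi_\varrho(x)=\Big(1-\frac\zeta L\operatorname{dist}\big(\log|x|,[\log\varrho,\log\rho]\big)\Big)_+,$$
with $\log0=-\infty$ and the value at $x=0$ defined by continuity. Then (i) and (ii) hold.

Almost everywhere, $|A|\,|\nabla\chi_\varrho|\le\zeta$. Thus the derivative of $\chi_\varrho A$ has norm at most $L+1$ and symmetric part at least $-3\zeta I$. This gives the first two claims of (iii). Since $\chi_\varrho A$ vanishes for $|x|\ge r'$, its increment over a distance $t$ is at most $(L+1)\min\{t,2r'\}\le\zeta\omega(t)$. □

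## 3. Main results

We use the following hypotheses.

**Assumption 1.** The bifunction $f$ is $\beta$-strongly monotone, that is, $f(x,y)+f(y,x)\le-\beta\|x-y\|^2$. Each $f(x,\cdot)$ is convex and continuous, and $\partial_2f(x,x)=\{Bx\}$ with $B$ $k$-Lipschitz.

**Assumption 2.** The set $Sol(g,C)$ is nonempty, and $g(x,p)\le0$ for all $x\in C$ and $p\in Sol(g,C)$. Each $g(x,\cdot)$ is convex and continuous, and each $g(\cdot,y)$ is weakly upper semicontinuous.

Under these assumptions, $Sol(g,C)$ is closed and convex (see [4, Remark 3.1]) and $B$ is $\beta$-strongly monotone. The unique solution $x^*$ of (1.1) is the point of $Sol(g,C)$ with
$$\langle Bx^*,p-x^*\rangle\ge0\quad\forall p\in Sol(g,C).\tag{3.1}$$

**Assumption 3** (used only for the counterexample). In addition to (1.2), $\alpha_{n+1}\le\Lambda\alpha_n$ for some $\Lambda\ge1$, and each $\theta_n\in[0,\bar\theta_n]$ is a continuous function of $x_n-x_{n-1}$.

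This allows all nonincreasing weights satisfying (1.2), and both $\theta_n=0$ and $\theta_n=\bar\theta_n$. A *parameter choice* consists of $\sigma,\theta,\mu$, the three sequences and the inertial rule. An *initial datum* is a point $\mathbf x=(x_0,x_1,\lambda_1)$.

### 3.1. Failure of convergence

Throughout this subsection, Assumption 3 holds, $\omega$ is non-Lipschitz, and
$$H=\mathbb C,\quad C=\{\operatorname{Re}x\ge0\},\quad f(x,y)=\langle x-1,y-x\rangle,\quad g(x,y)=\langle F(x),y-x\rangle.\tag{3.2}$$
Here $\beta=k=1$. If $F$ is continuous and strongly monotone with $F(0)=0$, then Assumptions 1 and 2 hold, $Sol(g,C)=\{0\}$ and $x^*=0$. The space of initial data is $X=\mathbb C^2\times(0,\infty)$.

Put $a_n=\mu\alpha_n$ and $\gamma_n=1-\delta_n-a_n$, so that $\gamma_n\to\gamma:=1-\delta\in(0,1]$. The algorithm reads
$$y_n=P_C(w_n-\lambda_nF(w_n)),\quad z_n=P_{T_n}(w_n-\lambda_nF(y_n)),\quad x_{n+1}=\delta_nw_n+\gamma_nz_n+a_n,$$
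with $D_n=\langle F(w_n)-F(y_n),z_n-y_n\rangle$. We have $T_n=C$ if $\operatorname{Re}(w_n-\lambda_nF(w_n))<0$, and $T_n=\mathbb C$ otherwise. Since $|w_{n+1}-x_{n+1}|\le\varepsilon_{n+1}$,
$$w_{n+1}=\delta_nw_n+\gamma_nz_n+a_n(1+e_n),\qquad|e_n|\le\varepsilon_{n+1}/a_n\to0.\tag{3.3}$$

Call iteration $n$ *free* if $\operatorname{Re}(w_n-\lambda_nF(w_n))>0$. Then neither projection acts and $\lambda_nD_n=|z_n-y_n|^2$. If also $z_n\ne y_n$, then
$$\lambda_{n+1}=\lambda_n\min\Big\{1,\frac\sigma2\Big(1+\frac{|w_n-y_n|^2}{|z_n-y_n|^2}\Big)\Big\}.\tag{3.4}$$
In particular, $\lambda_{n+1}\ge\sigma\lambda_n/2$ in every free iteration.

Call $F$ *tame* if it is Lipschitz, $\frac12$-strongly monotone and equal to $I$ near $0$.

**Lemma 3.1.** *If $F$ is tame, then $w_n\to0$, $\lambda_n\to\lambda_\infty\in(0,1)$, $w_n\ne0$ for large $n$, and $\arg w_n\to0$.*

*Proof.* By (1.3), $\lambda_n$ decreases to a limit $\lambda_\infty\ge\min\{\lambda_1,\sigma/\operatorname{Lip}F\}$, and $2\lambda_nD_n\le\sigma(\lambda_n/\lambda_{n+1})d_n^2$. Apply (2.1) with $x=0$, using $g(y_n,0)\le-|y_n|^2/2$. For some $c_0\in(0,1)$ and all large $n$,
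$$|z_n|^2\le|w_n|^2-c_0(|w_n-y_n|^2+|y_n|^2)\le(1-c_0/2)|w_n|^2.$$
Now (3.3) gives $w_n\to0$. Hence $F=I$ at $w_n$ and $y_n$ for large $n$.

Suppose $\lambda_\infty\ge1$. For large $n$, each real coordinate of $(w_n,y_n,z_n)$ has the form
$$(t,(1-\lambda_n)t,(1-\lambda_n+\lambda_n^2)t)\quad\text{or}\quad(t,0,t).$$
In both cases its contribution to $2\lambda_nD_n$ is at least its contribution to $d_n^2$, which is positive if $t\ne0$. So $\lambda_{n+1}\le\sigma\lambda_n$ whenever $w_n\ne0$. This forces $w_n=0$ for all large $n$. But $w_n=0$ gives $w_{n+1}=a_n(1+e_n)\neq0$, a contradiction. Thus $\lambda_\infty<1$.

For large $n$ we therefore have
$$z_n=(1-\lambda_n+\lambda_n^2)\big((\operatorname{Re}w_n)_++i\operatorname{Im}w_n\big).$$
Fix $t>0$ and put $\psi_n=t\operatorname{Re}w_n-|\operatorname{Im}w_n|$. By (3.3), eventually $\psi_{n+1}\ge p_n\psi_n+ta_n/2$, where $p_n=\delta_n+\gamma_n(1-\lambda_n+\lambda_n^2)\in(0,1]$. Since $\sum a_n=\infty$, $\psi_n$ becomes positive and then stays positive. As $t$ is arbitrary, the lemma follows. □

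Call $\mathbf x\in X$ *regular* if, for every $n$, it has a neighbourhood on which $x_n,\lambda_n,w_n,y_n$ are continuous functions of the datum, and each of $w_n,y_n$ is either identically zero or nowhere zero.

**Lemma 3.2.** *For continuous $F$ and a fixed parameter choice, regular data are dense in $X$.*

*Proof.* Suppose that $(x_{n-1},x_n,\lambda_n)$ is continuous on a dense open set $U$, as it is for $n=1$. Then so are $w_n$ and $y_n$. Remove from $U$ the boundaries of the zero sets of
$$w_n,\quad y_n,\quad w_n-y_n,\quad\operatorname{Re}(w_n-\lambda_nF(w_n)).$$
What remains is open and dense. On it $T_n$ is locally constant, so $z_n$ and $x_{n+1}$ are continuous. So is $\lambda_{n+1}$, which equals $\lambda_n\sigma d_n^2/\max\{\sigma d_n^2,2\lambda_nD_n\}$ where $w_n\ne y_n$, and $\lambda_n$ where $w_n=y_n$. Induction and Baire's theorem finish the proof. □

Next we show that one sufficiently small stepsize causes a long excursion.

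**Lemma 3.3.** *For a fixed parameter choice and every large $n$, there are $\eta_n^*>0$ and $n'\ge n$ with the following property. If $\sup|F-I|\le1$, $|x_n|\le1$ and $\lambda_n\le\eta_n^*$, then $|x_j-1|<1/n$ for $n'\le j\le nn'$.*

*Proof.* Take $n$ so large that $\gamma_j\ge0$ for $j\ge n$. Suppose $\lambda_n\le\eta\le1$, so that $\lambda_j\le\eta$ for $j\ge n$. Since $1\in C\subset T_j$ and $|F(x)|\le|x-1|+2$,
$$|y_j-1|+2\le2(|w_j-1|+2),\qquad|z_j-1|\le|w_j-1|+2\eta(|w_j-1|+2).$$
Also $x_{j+1}-1=\delta_j(w_j-1)+\gamma_j(z_j-1)$. Hence $|x_j-1|\le\Delta_j(\eta)$, where
$$\Delta_n=2,\qquad\Delta_{j+1}=(1-a_j)(\Delta_j+\varepsilon_j)+2\eta(\Delta_j+3).$$
By Lemma 2.1, there is $n'\ge n$ with $\Delta_j(0)<1/n$ for all $j\ge n'$. By continuity in $\eta$, the finitely many inequalities with $n'\le j\le nn'$ persist for some $\eta=\eta_n^*>0$. □

The following lemma will steer an iterate to a prescribed point. Put
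$$b=\sqrt{1/\gamma-1/4},\qquad y^\circ=b-i/2.$$

**Lemma 3.4.** *Let $J\subset(0,\frac12)$ be a compact interval. There are $\kappa\in(0,\frac12]$ and $L_0\ge1$ with the following property. If $\lambda\in J$, $|w+i|\le\kappa$ and $|h+i/\gamma|\le\kappa$, then $w$ and $y^\circ$ lie outside the cone $\Gamma=\{|\operatorname{Im}x|\le\kappa\operatorname{Re}x\}$, and some monotone $L_0$-Lipschitz map $Q:\mathbb C\to\mathbb C$ vanishes on $\Gamma$ and satisfies*
$$w-\lambda(w+Q(w))=y^\circ,\qquad\lambda(y^\circ+Q(y^\circ))=h.$$

*Proof.* Put $p_1=w$ and $p_2=y^\circ$. The required values at these points are
$$q_1=(w-y^\circ)/\lambda-w,\qquad q_2=h/\lambda-y^\circ.$$
First let $w=-i$ and $h=-i/\gamma$. With $\phi=\frac12-ib$, we have $w-y^\circ=\phi w$ and $h=\phi y^\circ$. So $q_j=(\phi/\lambda-1)p_j$, and $\operatorname{Re}(\phi/\lambda-1)>0$. Therefore
$$\langle q_j,p_j\rangle>0,\qquad\langle q_1-q_2,p_1-p_2\rangle>0.$$
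Moreover, $\operatorname{Re}q_1=-b/\lambda<0$ and $\operatorname{Re}q_2=-b<0$.

By compactness, for small $\kappa$ these strict inequalities hold with a uniform margin for all admissible $(\lambda,w,h)$, and $\langle q_j,x\rangle\le0$ on $\Gamma$. In particular, $p_j\notin\Gamma$. Define $Q=0$ on $\Gamma$ and $Q(p_j)=q_j$. Since the $q_j$ are uniformly bounded, this map satisfies the hypothesis of Lemma 2.2 with a uniform constant $L_0$. □

We come to the main step.

**Lemma 3.5.** *Fix a tame $F$, a parameter choice, a datum $\mathbf x$, a positive sequence $\{\eta_n\}$, an integer $m\ge1$, and $r,\zeta_0>0$. There is a Lipschitz map $P$, vanishing near $0$ and for $|x|\ge r$, such that $P+\zeta_0I$ is monotone, $[P]_\omega\le\zeta_0$, and the run for $F+P$ from $\mathbf x$ satisfies*
$$\lambda_n<\eta_n\quad\text{and}\quad|x_n|<1/m\qquad\text{for some }n\ge m.\tag{3.5}$$

*Moreover, there is $r^*>0$ such that (3.5) persists for every operator $F+P+P'$ with $P'(0)=0$, $[P']_\omega\le1$ and $P'=0$ for $|x|\ge r^*$. If $\mathbf x$ is regular for $F$, it persists for all these operators and all data in one neighbourhood of $\mathbf x$.*

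*Proof.* **Step 1: Constants.** Take $\lambda_\infty$ from Lemma 3.1 and put
$$\ell=\min\{\lambda_\infty,\sigma/2\},\qquad\bar\lambda=(1+\lambda_\infty)/2,\qquad q=\gamma\ell(1-\bar\lambda)/2.$$
Take $\kappa,L_0$ from Lemma 3.4 for $J=[\sigma\ell/2,\bar\lambda/2]$. Put
$$\zeta=\min\{\zeta_0/9,\ \gamma\kappa/8,\ \ell/2,\ (1-\bar\lambda)/2\}.$$
Choose $R$ and $K$ so large that
$$R\ge\frac{88\Lambda^2}{\gamma\kappa},\qquad\sigma\Big(1+\frac{16}{(R-4)^2}\Big)\le1,\qquad E:=\frac{\gamma\ell^2K}{2+8\Lambda}\ge\frac4{\ell(1-\bar\lambda)}.$$
Then $E>4$ and $\ell K\ge4$. Put
$$c=\frac{\zeta^2}{K+\zeta},\qquad\tau_0=\frac c4,\qquad s_*=\frac{\ell Kc}2,$$
so that $c\le s_*\le\zeta\le1/16$.

Let $F=I$ for $|x|\le r_0$. By Lemma 3.1, choose $N_0$ with
$$\lambda_{N_0}\le\bar\lambda,\qquad0<|w_{N_0}|\le r_0/2,\qquad|\arg w_{N_0}|<\tau_0,$$
and such that, for all $n\ge N_0$,
$$\gamma_n\ge\gamma/2,\qquad a_n\le qr_0/4,\qquad\varepsilon_{n+1}\le\tau_0a_n/2.$$
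Decrease $r$ so that $r\le r_0$ and every nonzero $w_n,y_n$ with $n<N_0$ has absolute value greater than $2r$. All our perturbations vanish at $0$ and for $|x|\ge r$. They therefore leave the iterations $n<N_0$ unchanged.

**Step 2: A hidden instability.** Define
$$G(u,v)=\operatorname{sign}(v)\min\{K|v|,\ \zeta(\zeta u-|v|)_+\},\qquad A_1(u+iv)=iG(u,v).$$
The function $G$ is positively homogeneous and odd in $v$. It equals $Kv$ for $|v|\le cu$, vanishes for $|v|\ge\zeta u$, and satisfies $|G|\le\min\{K|v|,\zeta^2u_+\}$. Almost everywhere its gradient is $(0,K)$, $(\pm\zeta^2,-\zeta)$ or $0$. Hence $A_1$ is $K$-Lipschitz and $A_1+2\zeta I$ is monotone.

For $|\tau|\le\tau_0$, write
$$e^{i\tau}x=u(x)+iv(x),\qquad A^\tau(x)=e^{-i\tau}A(e^{i\tau}x).$$
Let $\chi_\varrho$ be the cutoffs for $(K,\zeta,r)$. Consider the run for $F_\tau=F+\chi_0A_1^\tau$, and put $u_n=u(w_n)$, $v_n=v(w_n)$. The convex cone
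$$\Sigma=\{x:u(x)>0,\ |v(x)|\le2\zeta u(x)\}$$
lies in the interior of $C$, and $|x|\le2u(x)$ on it.

We claim that, for all $\tau$ and $n\ge N_0$,
$$w_n\in\Sigma,\qquad u_n\le r_0/2,\qquad\ell\le\lambda_n\le\bar\lambda.\tag{3.6}$$
This holds at $N_0$. Assume it at $n$, write $\lambda=\lambda_n$, and put $y=w_n-\lambda F_\tau(w_n)$ and $z=w_n-\lambda F_\tau(y)$. If $|v_n|\ge\zeta u_n$, then $y=(1-\lambda)w_n$ and $z=(1-\lambda+\lambda^2)w_n$. Otherwise,
$$u(y)=(1-\lambda)u_n,\qquad|v(y)|\le\zeta u(y)+\zeta^2u_n\le2\zeta u(y),$$
$$u(z)=(1-\lambda+\lambda^2)u_n,\qquad|v(z)|\le\zeta u(z)+2\zeta^2u_n\le2\zeta u(z).$$
In both cases $y,z\in\Sigma$. The iteration is therefore free, with $y_n=y$ and $z_n=z$.

Since $|w_n-y_n|\ge\ell u_n\ge2\zeta^2u_n$, we have $|F_\tau(w_n)-F_\tau(y_n)|\le2|w_n-y_n|$. Thus $D_n\le d_n^2$, and $\lambda_{n+1}\ge\ell$. Furthermore,
$$\tfrac12\le u(1+e_n)\le2,\qquad|v(1+e_n)|\le2\tau_0,\qquad\pm v(1+e_n)>0\ \text{ if }\tau=\pm\tau_0.\tag{3.7}$$
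So $1+e_n\in\Sigma$. By (3.3), $w_{n+1}\in\Sigma$ and
$$a_n/2\le u_{n+1}\le(1-q)u_n+2a_n.\tag{3.8}$$
This proves (3.6).

By (3.8), $u_n\to0$ uniformly in $\tau$, and
$$a_n\le2\Lambda u_n,\qquad u_{n+1}\le(1+4\Lambda)u_n\qquad(n>N_0).\tag{3.9}$$
All iterations $n\ge N_0$ are free and have $w_n\ne y_n$. Hence the iterates, and the slopes $s_n=v_n/u_n$, are continuous in $\tau$.

Next we prove that
$$v(z_n)\ge\lambda_n^2\,v(F_\tau(w_n))\ge0\qquad\text{if }v_n\ge0.\tag{3.10}$$
Freeze the cutoff by putting $\Phi(u,v)=v+\chi_0(w_n)G(u,v)$. This function is positively homogeneous and nondecreasing in $v$. Let $\Phi_n=\Phi(u_n,v_n)=v(F_\tau(w_n))$. Then $\Phi_n\ge v_n$, and
$$v(y_n)=v_n-\lambda\Phi_n\le(1-\lambda)v_n.$$
If $v(y_n)\le0$, then $v(F_\tau(y_n))\le v(y_n)$, so $v(z_n)\ge(1-\lambda)v_n+\lambda^2\Phi_n$.

If $v(y_n)>0$, we use Lemma 2.4(ii), which gives
$$K|\chi_0(y_n)-\chi_0(w_n)|\le\zeta\log\frac2{1-\bar\lambda}\le1.$$
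It follows that $v(F_\tau(y_n))\le(1-\lambda)\Phi_n+v(y_n)$. Hence $v(z_n)\ge(1-\lambda)v(y_n)+\lambda^2\Phi_n$. This proves (3.10). The same argument applies with signs reversed when $v_n\le0$.

**Step 3: Timing the instability.** Choose $N_1>N_0$ so that $\chi_0(w_n)=1$ for all $n\ge N_1$ and all $\tau$. For such $n$, if $s_n\ge0$, then $\Phi_n\ge Ku_n\min\{s_n,c\}$. Combining (3.3) with (3.7)–(3.10) gives
$$s_{n+1}\ge E\min\{s_n,c\}-c\qquad(s_n\ge0).$$
Together with the mirror inequality, this yields
$$|s_{n+1}|\ge E\min\{|s_n|,c\}-c\qquad(n\ge N_1).\tag{3.11}$$

For $\tau=\tau_0$, we have $s_{N_0}>0$. By (3.7) and (3.10), all later slopes are positive, and the term $-c$ can be omitted. So $s_n(\tau_0)\ge c$ for all large $n$. Likewise, $s_n(-\tau_0)\le-c$ for all large $n$.

Consequently, for every large $N$, the intermediate value theorem provides a $\tau$ with $s_N=-c$. For this $\tau$, backward induction in (3.11) gives $|s_n|\le2c/E$ for $N_1\le n<N$. For $N_1\le n\le N$ we then have $v(y_n)=(1-\lambda_n-\lambda_nK)v_n$. Therefore
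$$\frac{|v(y_n)|}{u(y_n)}\le\frac{2Kc}{E(1-\bar\lambda)}\le s_*\quad(N_1\le n<N),\qquad|s_n|\le s_*\quad(N_1\le n\le N),\tag{3.12}$$
whereas
$$v(y_N)-s_*u(y_N)\ge(\ell K/2-1)cu_N\ge cu_N.\tag{3.13}$$
Thus the line $v=s_*u$ separates $y_N$ from all earlier evaluation points with index at least $N_1$.

By compactness in $\tau$, choose $r_1\in(0,r)$ smaller than all $|w_n|,|y_n|$ with $N_0\le n<N_1$. Let $\chi'_\varrho$ be the cutoffs for $(L_1,\zeta,r_1)$, with plateau radius $\rho_1$, where
$$L_1=L_0+\frac{4R}{\gamma\ell c}.$$
These choices do not depend on $N$. Now fix $N\ge\max\{m,N_1\}$ and the corresponding $\tau$, with $N$ so large that
$$\frac{2Ru_N}{\sqrt\gamma}\le\rho_1,\qquad u_N+a_{N+2}<\frac1m,\qquad\Big|\frac{1-a_{N+1}}{\gamma_{N+1}}-\frac1\gamma\Big|\le\frac\kappa2.\tag{3.14}$$

**Step 4: Leaving the path.** Put $\nu=i-s_*$ and
$$A_2(x)=M\langle\nu,x\rangle_+\,\nu,\qquad M=\frac{Ru_N}{\gamma_N\lambda_N\,(v(y_N)-s_*u(y_N))}.$$
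This map is monotone. By (3.13), its Lipschitz constant is at most $4R/(\gamma\ell c)$.

Add $\chi_0'A_2^\tau$ to the operator. By (3.12) and the choice of $r_1$, the first evaluation affected is the one at $y_N$. The point $e^{i\tau}z_N$ moves by $-Ru_N\nu/\gamma_N$. For the new run, (3.3) and (3.9) give
$$w:=\frac{e^{i\tau}w_{N+1}}{Ru_N},\qquad|w+i|\le\zeta+\frac{2+4\Lambda}R\le\kappa.\tag{3.15}$$
Also $|w_N-y_N|\le4u_N$ and $|z_N-y_N|\ge(R-4)u_N$. By (3.4), $\lambda_{N+1}\in J$.

Put $\hat y=Ru_Ne^{-i\tau}y^\circ$, which lies in the interior of $C$. The points $w$ and $y^\circ$ lie outside $\Gamma$, and both have nonpositive inner product with $\nu$. Hence $A_1^\tau$ and $A_2^\tau$ vanish at $w_{N+1}$ and $\hat y$. By (3.14), $\chi'_0=1$ and $F=I$ at both points.

**Step 5: Landing near the solution.** Choose $\varrho>0$ smaller than $|w_{N+1}|$, $|\hat y|$ and all $|w_n|,|y_n|$ with $N_0\le n\le N$. Choose $r_2\in(0,\varrho)$ so that $\chi_\varrho$ and $\chi'_\varrho$ vanish for $|x|\le r_2$. Take $L_2\ge1$ with
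$$(1+L_2)\sigma^2\ell/4>1,\qquad\sigma/(1+L_2)<\eta_{N+3}.$$
Let $\chi''$ denote the cutoffs for $(L_2,\zeta,r_2)$, with plateau radius $\rho_2$. Our target for $w_{N+2}$ is the positive real number
$$t=\min\{\rho_2,u_N\}.$$

The inertial rule is continuous and nonnegative. By the intermediate value theorem, there is a point $p$ on the segment from $x_{N+1}$ to $t$ such that $x_{N+2}=p$ yields $w_{N+2}=t$. It satisfies $|p|\le t+\varepsilon_{N+2}\le u_N+a_{N+1}$. Put
$$h=\frac1{\gamma_{N+1}}\Big((1-a_{N+1})w+\frac{e^{i\tau}(a_{N+1}-p)}{Ru_N}\Big).$$
Since $a_{N+1}\le2\Lambda^2u_N$, (3.14) and (3.15) give
$$|h+i/\gamma|\le\frac2\gamma\Big(\zeta+\frac{11\Lambda^2}R\Big)+\frac\kappa2\le\kappa.$$
Take $Q$ from Lemma 3.4 for $(\lambda_{N+1},w,h)$, and let $A_3(x)=Ru_N\,Q(x/(Ru_N))$. Define
$$P=\chi_\varrho A_1^\tau+\chi'_\varrho(A_2+A_3)^\tau+\chi''_{t/2}\,L_2I.$$
By Lemma 2.4, $P$ is Lipschitz, $P+9\zeta I$ is monotone and $[P]_\omega\le3\zeta$. It vanishes near $0$ and for $|x|\ge r$.

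The map $A_3^\tau$ vanishes on $\Sigma$. By the choice of $\varrho$, the run for $F+P$ therefore agrees with that of Step 4 through iteration $N$. By Lemma 3.4, iteration $N+1$ is free, with
$$y_{N+1}=\hat y,\qquad z_{N+1}=w_{N+1}-Ru_Ne^{-i\tau}h.$$
The definition of $h$ gives $x_{N+2}=p$. Hence $w_{N+2}=t$, and $\lambda_{N+2}\ge\sigma^2\ell/4$.

**Step 6: Collapse of the stepsize.** We have $(F+P)(t)=(1+L_2)t$ and $\lambda_{N+2}(1+L_2)>1$. Therefore
$$y_{N+2}=0,\qquad T_{N+2}=C,\qquad z_{N+2}=t.$$
Thus $d_{N+2}^2=2t^2$ and $D_{N+2}=(1+L_2)t^2$, so
$$\lambda_{N+3}\le\frac\sigma{1+L_2}<\eta_{N+3},\qquad|x_{N+3}|\le t+a_{N+2}<\frac1m.$$
This proves (3.5).

It remains to prove persistence. If $r^*\le r$, the iterations $n<N_0$ are unaffected by $P+P'$. If $\mathbf x$ is regular, this is also true for nearby data, and $(x_{N_0-1},x_{N_0},\lambda_{N_0})$ depends continuously on them. Each of the iterations $N_0,\dots,N+2$ satisfies
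$$\operatorname{Re}\big(w_n-\lambda_n(F+P)(w_n)\big)\neq0,\qquad w_n\ne y_n.$$
Its outcome is therefore jointly continuous in its input and in uniform perturbations of the operator. Since $\sup|P'|\le\omega(r^*)$ and the inequalities in (3.5) are strict, a small $r^*$ and a small neighbourhood suffice. □

We can now prove the main theorem.

**Theorem 3.6.** *Let $\omega$ be a non-Lipschitz modulus, $\epsilon\in(0,\frac12]$, and $\{\eta_n\}$ a positive sequence. Let $\Pi$ be a countable family of parameter choices satisfying Assumption 3, and let $X_0\subset X$ be countable. There is an operator $F:\mathbb C\to\mathbb C$ with the following properties.*

(i) *$F$ is $(1-\epsilon)$-strongly monotone and locally Lipschitz away from $0$. Moreover, $F(0)=0$, $[F-I]_\omega\le\epsilon$, and $F(x)=x$ for $|x|\ge\epsilon$.*

(ii) *For each choice in $\Pi$ there is a dense $G_\delta$ set $X_1\subset X$ such that every run of Algorithm 1.2 on (3.2) from $X_0\cup X_1$ satisfies:*

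- *$\lambda_n<\eta_n$ for infinitely many $n$;*
- *$x_n\to0$ along a subsequence;*
- *$x_n\to1$ along a set of indices of upper density one.*

*In particular, these runs do not converge, although $0$ is the only solution of the lower level problem.*

*Proof.* Decrease $\epsilon$ so that $\epsilon\,\omega(\epsilon)\le1$. Enumerate all triples $(\pi,S,m)$, where $\pi\in\Pi$, $m\ge1$, and $S$ is either a singleton from $X_0$ or a member of a countable base of nonempty open sets of $X$.

Put $F_0=I$. At stage $j$, take the $j$-th triple and choose $\mathbf x\in S$. If $S$ is open, choose $\mathbf x$ regular for $F_{j-1}$ and $\pi$, using Lemma 3.2. Apply Lemma 3.5 to $F_{j-1}$ with $\zeta_0=\epsilon2^{-j}$ and the sequence $\min\{\eta_n,\eta_n^*\}$. Here $\eta_n^*$ comes from Lemma 3.3 for $\pi$, and is set to $1$ at the finitely many indices not covered there. Take $r$ smaller than $\epsilon2^{-j}$ and all earlier radii $r^*$. We obtain $P_j$, and $F_j=F_{j-1}+P_j$ is again tame.

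The series $F=I+\sum_jP_j$ converges uniformly and is locally finite away from $0$. It satisfies (i), and $\sup|F-I|\le1$.

Each tail $F-F_j$ is an admissible perturbation $P'$ for stage $j$. Hence the conclusion (3.5) of every stage holds for $F$. When $S$ is open, it holds on an open set that meets $S$.

Thus, for fixed $\pi$ and $m$, there is a dense open set $U_m$ such that every run from $X_0\cup U_m$ has an index $n\ge m$ with
$$\lambda_n<\min\{\eta_n,\eta_n^*\},\qquad|x_n|<1/m.$$
Put $X_1=\bigcap_mU_m$. The first two claims of (ii) follow. By Lemma 3.3, $|x_j-1|<1/n$ on the blocks $n'\le j\le nn'$ for infinitely many $n$. The union of these blocks has upper density one, and $x_j\to1$ along it. □

**Corollary 3.7.** *Let $\omega$ be any modulus, and fix a parameter choice satisfying Assumption 3 with $\mu<2$. Either $(L_\omega)$ is equivalent to the Lipschitz-like condition, or [4, Theorem 3.8] becomes false for this choice when that condition is replaced by $(L_\omega)$.*

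*Proof.* If $\omega(t)/t$ is bounded, the two conditions are equivalent. Otherwise take $F$ from Theorem 3.6. Then
$$g(x,z)-g(x,y)-g(y,z)=\langle F(x)-F(y),z-y\rangle\le d\,(d+\omega(d)),$$
so $(L_\omega)$ holds. Both bifunctions in (3.2) are continuous, strongly monotone and affine in the second variable, and $Bx=x-1$ is Lipschitz. So all the other hypotheses of [4] hold. □

### 3.2. A modification that converges for every modulus

The collapse in Step 6 comes from measuring curvature at a very small scale. We therefore ignore measurements made below the scale $\sqrt{\alpha_n}$, and discard $z_n$ when the stepsize was too large. The discarding test is of the kind used in backtracking [5]. The use of a tolerance is in the spirit of Nesterov's universal methods [9].

**Algorithm 3.8.** Keep the initialization and Steps 1 and 2 of Algorithm 1.2.

**Step 3′:** If $2\lambda_nD_n\le\sqrt\sigma\,d_n^2$, *accept* the iteration and put $\hat z_n=z_n$. Otherwise *reject* it and put $\hat z_n=w_n$. Set
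$$x_{n+1}=\delta_nw_n+(1-\delta_n)\hat z_n-\alpha_n\mu B\hat z_n.$$
Update the stepsize by (1.3) if $d_n^2>\alpha_n$. Otherwise put $\lambda_{n+1}=\lambda_n$.

**Theorem 3.9.** *Let $H$ be a real Hilbert space. Suppose that Assumptions 1 and 2 hold, that $g$ satisfies $(L_\omega)$ for some modulus $\omega$, and that $\{\alpha_n\}$ is nonincreasing. Then every run of Algorithm 3.8 converges strongly to the solution $x^*$ of (1.1).*

*Proof.* Put $\Omega(t)=L(t+\omega(t))$. This is a modulus, and $D_n\le d_n\Omega(d_n)$. If the stepsize decreases at an iteration $j\le n$, then $d_j>\sqrt{\alpha_n}$ and $\lambda_{j+1}\ge\sigma d_j/(2\Omega(d_j))$. Hence
$$\lambda_n\ge\min\Big\{\lambda_1,\frac{\sigma\sqrt{\alpha_n}}{2\Omega(\sqrt{\alpha_n})}\Big\},\qquad\text{so}\qquad\frac{\sqrt{\alpha_n}}{\lambda_n}\to0.\tag{3.16}$$

We claim that $d_n/\lambda_n\to0$ along the rejected iterations, if there are infinitely many. For those with $d_n^2\le\alpha_n$, this follows from (3.16). Each of the others gives $\lambda_{n+1}<\sqrt\sigma\lambda_n$. If there are infinitely many of these, then $\lambda_n\to0$, and along them
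$$\sqrt\sigma\,d_n<2\lambda_n\Omega(d_n)\le2\lambda_n\Omega(1)(1+d_n).$$
This gives first $d_n\to0$ and then $d_n/\lambda_n\to0$, proving the claim.

Let $\iota_n=1$ for accepted iterations and $\iota_n=0$ otherwise. By (2.1),
$$\|\hat z_n-x^*\|^2\le\|w_n-x^*\|^2-(1-\sqrt\sigma)\iota_nd_n^2.\tag{3.17}$$
Put $\bar\tau=1-\sqrt{1-\mu(2\beta-\mu k^2)}$. The map $I-\mu B$ is $(1-\bar\tau)$-Lipschitz and $\delta_n\le1-\alpha_n$. Therefore
$$\|x_{n+1}-x^*+\alpha_n\mu Bx^*\|\le\delta_n\|w_n-x^*\|+(1-\delta_n-\bar\tau\alpha_n)\|\hat z_n-x^*\|.\tag{3.18}$$
In particular,
$$\|x_{n+1}-x^*\|\le(1-\bar\tau\alpha_n)\|x_n-x^*\|+\varepsilon_n+\alpha_n\mu\|Bx^*\|,$$
so $\{x_n\}$ is bounded. Squaring (3.18) and using convexity of the square and (3.17), we obtain, for large $n$,
$$\|x_{n+1}-x^*\|^2\le(1-\bar\tau\alpha_n)\|x_n-x^*\|^2+\alpha_n(b_n+o(1)),$$
where
$$b_n=2\mu\langle Bx^*,x^*-x_{n+1}\rangle-\frac{(1-\delta)(1-\sqrt\sigma)}2\,\frac{\iota_nd_n^2}{\alpha_n}.$$
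By Lemma 2.1, it suffices to show that $\limsup b_n\le0$.

Suppose that $b_n$ stays above a positive constant along a subsequence. Along it, $\iota_nd_n^2=O(\alpha_n)$. By (3.16) and the claim, $d_n/\lambda_n\to0$ there. Hence $d_n\to0$ and $x_{n+1}-y_n\to0$. Pass to a further subsequence with $y_n\rightharpoonup\hat x\in C$. For each $x\in C$, (2.1) gives
$$g(y_n,x)\ge\frac{\|z_n-x\|^2-\|w_n-x\|^2}{2\lambda_n}-d_n\Omega(d_n).$$
The right side tends to $0$, since $\|z_n-w_n\|\le2d_n$. Weak upper semicontinuity yields $\hat x\in Sol(g,C)$. By (3.1), along this subsequence
$$\limsup b_n\le2\mu\langle Bx^*,x^*-\hat x\rangle\le0,$$
a contradiction. □

## 4. Examples

**Example 4.1.** Theorem 3.6 applies to every Hölder modulus $t^\nu$ with $0<\nu<1$. It also applies to moduli that equal $t\log(1/t)$ or $t\log\log(1/t)$ near $0$. In the last two cases, $F-I$ is Hölder continuous with every exponent below one.

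**Example 4.2.** Consider the parameters of [4, Examples 4.1 and 4.3]:
$$\alpha_n=\frac1{n+1},\quad\delta_n=\frac n{2n+3},\quad\varepsilon_n=\frac1{(n+1)^2},\quad\sigma=0.26,\quad\mu=1,$$
$$\alpha_n=\frac1{\sqrt{n+1}},\quad\delta_n=\frac{3n}{5n+7},\quad\varepsilon_n=\frac1{n+1},\quad\sigma=0.38,\quad\mu=1.$$
Let $\Pi$ contain both, with every rational $\theta\in(0,1)$ and with both rules $\theta_n=0$ and $\theta_n=\bar\theta_n$. Let $X_0$ consist of all data with rational coordinates. For any modulus in Example 4.1, Theorem 3.6 gives one problem on which all these runs of Algorithm 1.2 fail to converge. By Theorem 3.9, all the corresponding runs of Algorithm 3.8 converge.

## 5. Conclusion

On the scale of conditions $(L_\omega)$, the convergence theorem of [4] is best possible for its algorithm. This remains so in the plane, with both levels strongly monotone and with standard parameters. The obstruction is that a single curvature measurement at a very small scale bounds all later stepsizes. For nonincreasing weights, Algorithm 3.8 removes the obstruction without a line search.

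The counterexample is in exact arithmetic, and its set of bad initial data is large in the sense of Baire category. We do not claim that this set has positive measure, and we have not treated weights with $\sup_n\alpha_{n+1}/\alpha_n=\infty$.
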